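\documentclass[12pt,twoside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}[1]{({\rm G}_{#1})}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Sufficiency order of tangent conditions]
{The order at which high-order tangent conditions become sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
We ask up to which order Gorokhovik's necessary conditions must be checked to guarantee that a smooth function satisfies $f(x)\ge f(\bar x)-o(\|x-\bar x\|^k)$ on the feasible set. For every semianalytic set of local dimension $m$ this order grows exactly like $k^m$. For subanalytic sets it is finite but can grow arbitrarily fast, even for convex sets. Without constraints it equals $k$ for $k\le5$, is exponential in the number of variables for $k\ge6$, and in the plane equals $k(\lfloor k/2\rfloor-1)$ for $k\ge4$.\par}

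\section{Introduction}

Necessary conditions of arbitrary order for the problem
$$
\text{minimize } f(x)\ \text{ subject to } x\in Q
$$
are usually obtained by expanding $f$ along polynomial curves that have high contact with $Q$. This approach goes back to Hoffmann and Kornstaedt \cite{HK}; see also \cite{AF,CGT,Penot17}. Because second-order tangent sets may be empty, an asymptotic tangent cone was added to them in \cite{CMV,Penot98}. Gorokhovik \cite{Gor} carried this construction to all orders and obtained an infinite sequence of tests that every local minimizer passes. The question studied here is what one knows about a point that has passed the first $N$ tests.

Throughout, $Q\subset\R^n$ and the reference point is the origin, which is a nonisolated point of $Q$. The function $f$ is smooth ($C^\infty$) near the origin, and $f(0)=0$. An \textit{arc} is a germ of a real analytic mapping $\gamma:(\R,0)\to(\R^n,0)$. Its \textit{multiplicity} $\ord\gamma$ is its order of vanishing at $0$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

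A set is \textit{semianalytic} if it is locally described by a Boolean combination of analytic inequalities. It is \textit{subanalytic} if it is locally the projection of a bounded semianalytic set. By $\dim_0Q$ we denote the dimension of such a set at the origin. We refer to \cite{BM,BCR,DM} for the basic theory.

Let us recall the objects of \cite{Gor}. For $j\ge2$, a vector $w$ belongs to the \textit{proper tangent set} $T^j_{pr}Q(0,h_1,\ldots,h_{j-1})$ if
$$
t_ih_1+\ldots+t_i^{j-1}h_{j-1}+t_i^jw_i\in Q
$$
for some $t_i\to0_+$ and $w_i\to w$. It belongs to the \textit{asymptotic tangent cone} $T^j_\infty Q(0,h_1,\ldots,h_{j-1})$ if the same holds with $t_i^jw_i$ replaced by $t_i^{j-1}\tau_iw_i$, where $\tau_i\to0_+$ and $\tau_i/t_i\to\infty$. We say that \textit{condition} $\G{j}$ holds if, whenever
\begin{equation}\label{e1.1}
f(th_1+\ldots+t^{j-1}h_{j-1})=at^j+o(t^j)
\end{equation}
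for some $a\in\R$, one has
\begin{align}
f'(0)w+a&\ge0\quad\text{for all } w\in T^j_{pr}Q(0,h_1,\ldots,h_{j-1}),\label{e1.2}\\
f'(0)w&\ge0\quad\text{for all } w\in T^j_\infty Q(0,h_1,\ldots,h_{j-1}).\label{e1.3}
\end{align}
Condition $\G{1}$ is the inequality $f'(0)w\ge0$ on the contingent cone $T^1_{pr}Q(0):=TQ(0)$. By \cite[Theorem 1]{Gor}, where the Taylor coefficients in \eqref{e1.1} are written out, a local minimizer satisfies $\G{j}$ for every $j$.

The natural conclusion to seek from finitely many derivatives is
\begin{equation}\label{e1.4}
\liminf_{x\to0,\ x\in Q\setminus\{0\}}\frac{f(x)}{\|x\|^k}\ge0.
\end{equation}
When \eqref{e1.4} holds we call the origin \textit{$k$-stationary}. This is the $k$-th order local minimality of \cite{AG}, and it is the property behind the criticality measure of \cite{CGT}. We study the least $N=N_Q(k)$ such that $\G{1},\ldots,\G{N}$ imply \eqref{e1.4} for every smooth $f$.

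For analytic data, it is a classical consequence of the curve selection lemma that non-minimality is visible along some arc. Test curves constructed from $f$ were used by Barone Netto \cite{BN} and Pham \cite{Pham}. Gortler, Holmes-Cerfon and Theran \cite{GHT} describe the growth order of the energy of a framework by arcs of all multiplicities. Grandjean and Michalska \cite{GM} constructed test curves for the two-sided estimate $|f(x)|\le C\|x\|^k$ on a semianalytic set, and second-order tangent conditions on analytic sets are treated in \cite{Le}. The closest quantitative result known to us is the curve selection lemma of Basu and Roy \cite{BR}. For semialgebraic $Q$ one can deduce from it a polynomial upper bound for $N_Q(k)$ whose exponent depends on the ambient dimension $n$. It does not apply to analytic constraints and gives no lower bound.

In Section 2 we express $N_Q(k)$ in terms of arcs. In Section 3 we prove the main result: $N_Q(k)\asymp k^{\dim_0Q}$ for every semianalytic set, whatever its singularities. We also show that for subanalytic sets $N_Q(k)$ is finite but obeys no general growth bound. Section 4 deals with unconstrained problems. There we show that $k=6$ is the first case in which order $k$ does not suffice, and we compute $N_Q(k)$ exactly for $Q=\R^2$.

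\section{Descent arcs and the sufficiency order}

\begin{definition}\label{d1}
The \textit{sufficiency order} $N_Q(k)$ is the least positive integer $N$ such that, for every smooth $f$, conditions $\G{1},\ldots,\G{N}$ imply that the origin is $k$-stationary. If there is no such integer, then $N_Q(k)=\infty$.
\end{definition}

The function $N_Q$ is nondecreasing. It depends only on the germ of $\cl Q$ at the origin and is not affected by linear changes of coordinates.

\begin{definition}\label{d2}
An arc $\gamma$ is a \textit{descent arc of order $j$} for $f$ on $Q$ if
$$
f(\gamma(t))=-ct^j+o(t^j)\ \text{ with } c>0,\qquad
\liminf_{t\to0_+}t^{-j}\dist(\gamma(t),Q)=0.
$$
\end{definition}

Write $\gamma(t)=\sum t^ih_i$. The second requirement says that $h_j\in T^j_{pr}Q(0,h_1,\ldots,h_{j-1})$, that is, that the collection $(h_1,\ldots,h_j)$ is admissible in the sense of \cite{Gor}. Arcs of multiplicity $\nu$ correspond to collections that begin with exactly $\nu-1$ zero vectors.

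\begin{proposition}\label{p1}
If there is a descent arc of order $j$, then $\G{j}$ fails. When $f'(0)=0$, the converse is also true.
\end{proposition}

\begin{proof}
For $\gamma(t)=\sum t^ih_i$ we have
$$
f(\gamma(t))=f(th_1+\ldots+t^{j-1}h_{j-1})+t^jf'(0)h_j+o(t^j).
$$
Hence $\gamma$ is a descent arc of order $j$ if and only if \eqref{e1.1} holds and $w=h_j$ violates \eqref{e1.2}. If $f'(0)=0$, then \eqref{e1.3} cannot be violated.
\end{proof}

\begin{remark}\label{r1}
We use Proposition \ref{p1} in two ways.

(a) Suppose that $\dist(\gamma(t),Q)=o(t^N)$ as $t\to0_+$ and that $f(\gamma(t))\le-ct^N$, with $c>0$, along a sequence $t\to0_+$. By Taylor's formula $\gamma$ is a descent arc of some order $j\le N$, so one of $\G{1},\ldots,\G{N}$ fails.

(b) Suppose that $f'(0)=0$, the origin is not $k$-stationary, and every descent arc has order at least $N$. Then $N_Q(k)\ge N$. For $k\ge2$ the function $f(x)=-\langle h,x\rangle^k$, where $0\ne h\in TQ(0)$, shows that $N_Q(k)\ge k$.
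\end{remark}

\begin{example}\label{ex1}
Let $Q=\{(s^a,s)\mid s\ge0\}$ with $1<a<2$, let $k\ge2$, and let $f(x)=-x_2^k$. A descent arc with $\ord\gamma_2=\nu$ has order $k\nu>a\nu$. Its closeness to $Q$ gives $\gamma_1(t)\asymp t^{a\nu}$ along a sequence, so $a\nu$ is an integer.

If $a$ is irrational, all the conditions $\G{j}$ therefore hold, although the origin is a strict maximizer. Thus $N_Q(k)=\infty$. If $a$ is rational with denominator $q$, then $N_Q(k)=qk$, where the upper bound comes from the arc $(t^{aq},t^q)$. For the cusp $a=3/2$ considered in \cite{Gor} we get $N_Q(k)=2k$.
\end{example}

Multiplicities will be estimated by the following standard consequence of Puiseux's theorem.

\begin{proposition}\label{p2}
Let $w:(0,\delta)\to\R^r$ be a semialgebraic mapping that satisfies a system of polynomial equations $E(s,w(s))=0$. Suppose that for each small $s>0$ the system $E(s,\cdot)=0$ has at most $B$ complex solutions. Then, for some positive integer $\nu\le B$, the mapping $w(t^\nu)$ extends meromorphically to a neighborhood of $t=0$.
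\end{proposition}

\begin{proof}
By Puiseux's theorem there is a least $\nu$ for which $\omega(t)=w(t^\nu)$ is meromorphic at $0$. The identity $E(t^\nu,\omega(t))=0$ extends to small complex $t\ne0$. The series $\omega(\zeta t)$, $\zeta^\nu=1$, are pairwise distinct, since otherwise $\omega$ would be a series in $t^d$ for a divisor $d>1$ of $\nu$. For small $t>0$ they give $\nu$ distinct solutions of $E(t^\nu,\cdot)=0$.
\end{proof}

\section{The sufficiency order in constrained optimization problems}

We begin with a criterion for $k$-stationarity. Its proof combines truncation of the analytic constraints (compare \cite{FFW}) with perturbation by a sum of pure powers, a device from the critical point method of \cite{BPR}. The exponent $m-1$ arises because large powers are needed in only $m-1$ of the variables.

\begin{theorem}\label{t1}
Let $Q$ be semianalytic and let $m=\dim_0Q$. There is a constant $C$, depending only on $Q$, such that for every $k\ge1$ and every smooth $f$ the following are equivalent:
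\begin{itemize}
\item[(i)] the origin is not $k$-stationary;
\item[(ii)] there is a descent arc of multiplicity $\nu\le Ck^{m-1}$ and of order $j\le k\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii). There are $t_i\to0_+$ and points $x^i=\gamma(t_i)+o(t_i^j)$ in $Q$. They satisfy $\|x^i\|\asymp t_i^\nu$ and $-f(x^i)\asymp t_i^j\ge t_i^{k\nu}$, which gives (i). We prove the converse in three steps.

\textit{Step 1. A description of $Q$ independent of $f$ and $k$.}
Near the origin, $\cl Q$ is a finite union of sets defined by finitely many nonstrict analytic inequalities, and it lies in an analytic germ $Z$ of dimension $m$ \cite[\S2]{BM}. The complexification of $Z$ has complex dimension $m$ \cite[Chapter V]{Nar}. Choose real linear coordinates $x=(\xi,y)\in\R^m\times\R^{n-m}$ such that the complex subspace $\{\xi=0\}$ meets its tangent cone only at $0$. Then $\|y\|=O(\|\xi\|)$ on $Z$. By the local parametrization theorem \cite{Chirka,Nar}, for each $i$ some monic polynomial $W_i(\xi,y_i)$ in $y_i$, with real analytic coefficients in $\xi$, vanishes on $Z$.

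Put $e=1+\sum\deg W_i$. By successive Weierstrass divisions, every analytic germ is congruent modulo the $W_i$ to a polynomial in $y$ of degree at most $e$ with coefficients analytic in $\xi$.

For large $C_0$, the germ $Z$ is covered by the $2m$ cones $\{\max_i|x_i|\le C_0s\}$, where $s$ is one of $\pm\xi_1,\ldots,\pm\xi_m$. Consequently, $\cl Q$ is near the origin a finite union of pieces
$$
A=\{x=(s,u,y)\mid g_1(x)\ge0,\ldots,g_r(x)\ge0\},
$$
where $u\in\R^{m-1}$ denotes the remaining coordinates of $\xi$, and the list $g_1,\ldots,g_r$ contains all the functions $\pm W_i$ and $C_0s\pm x_i$. Replacing the other $g_l$ by their remainders, we may assume that every $g_l$ is a polynomial of degree at most $e$ in $y$. The {\L}ojasiewicz inequality \cite[\S6]{BM} gives an integer $L\ge1$ and a constant $C_1$ such that, near the origin,
\begin{equation}\label{e3.1}
\dist(x,A)^L\le C_1\max\{0,-g_1(x),\ldots,-g_r(x)\}.
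\end{equation}

\textit{Step 2. A polynomial penalty function.}
Assume (i). There are a piece $A$, a number $c>0$ and points $x^i\in A$ tending to $0$, with first coordinates $s_i>0$, such that $f(x^i)\le-2cs_i^k$.

Reduce the Taylor polynomial of $f$ of degree $k$ modulo the $W_i$, and discard the terms of degree greater than $k$ in $(s,u)$. This gives a polynomial $F$, of degree at most $k$ in $(s,u)$ and at most $e$ in $y$, with
\begin{equation}\label{e3.2}
f(x)-F(x)=O(\|x\|^{k+1}),\qquad x\in A.
\end{equation}
Put $M=L(k+1)$. For $1\le l\le r$ let $\tilde g_l$ be obtained from $g_l$ by discarding the terms of degree at least $M$ in $(s,u)$. Then $g_l-\tilde g_l=O(\|x\|^M)$, and the linear functions $C_0s\pm x_i$ are unchanged. Put also $\tilde g_0=-F-cs^k$.

Introduce slack variables $v=(v_0,\ldots,v_r)$, write $w=(u,y,v)$, and define
$$
\Phi(s,w)=\sum_{l=0}^r\bigl(\tilde g_l(s,u,y)-v_l^2\bigr)^2+s^{2M}\sum_iw_i^{a_i},
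$$
where $a_i$ equals $8M$, $8e$ or $16$ according as $w_i$ is a coordinate of $u$, $y$ or $v$. For $s>0$ the function $\Phi(s,\cdot)$ is coercive, so it has a global minimizer $w(s)$, which we choose semialgebraically in $s$.

Give $w_i$ the weight $1/a_i$. Every monomial in $w$ in the first sum has weight at most $\frac{2M}{8M}+\frac{2e}{8e}+\frac4{16}<1$. Thus, for fixed $s>0$, the equation $\partial\Phi/\partial w_i=0$ expresses $w_i^{a_i-1}$ through monomials of smaller weight. The quotient of $\mathbb C[w]$ by these equations is therefore spanned by the monomials whose exponent in each $w_i$ is less than $a_i-1$. Hence the equations have at most $\prod a_i$ complex solutions. By Proposition \ref{p2}, $w(t^\nu)$ is meromorphic at $0$ for some
$$
\nu\le\bigl(8L(k+1)\bigr)^{m-1}(8e)^{n-m}16^{r+1}\le Ck^{m-1}.
$$
Since there are finitely many pieces, $C$ depends only on $Q$.

\textit{Step 3. The descent arc.}
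By \eqref{e3.2}, $\tilde g_0(x^i)\ge0$ for large $i$. Evaluating $\Phi$ at $x^i$ with $v_0=\tilde g_0(x^i)^{1/2}$ and $v_l=g_l(x^i)^{1/2}$ for $l\ge1$, we obtain $\Phi(s_i,w(s_i))=O(s_i^{2M})$. As $\Phi(t^\nu,w(t^\nu))$ is meromorphic, this estimate holds for all small $s>0$.

Put $s=t^\nu$ and $\gamma(t)=(s,u(s),y(s))$. For some constant $C_2$ we then have
$$
\tilde g_l(\gamma(t))\ge-C_2s^M,\qquad l=0,\ldots,r.
$$
The linear functions among the $\tilde g_l$ give $\gamma(t)=O(s)$, so $\gamma$ is an arc of multiplicity $\nu$. Now \eqref{e3.1} gives $\dist(\gamma(t),A)=O(s^{k+1})$. Since $f-F$ is Lipschitz near the origin, \eqref{e3.2} and the inequality for $l=0$ yield
$$
f(\gamma(t))=F(\gamma(t))+O(s^{k+1})\le-cs^k+O(s^{k+1}).
$$
By Remark \ref{r1}(a), $\gamma$ is a descent arc of order at most $k\nu$.
\end{proof}

\begin{remark}
If $h_1=\ldots=h_{\nu-1}=0$ and $j\le k\nu$, then \eqref{e1.1} and \eqref{e1.2} involve only derivatives of $f$ of order at most $k$. So the criterion uses only $k$ derivatives of $f$, but it needs tangent vectors to $Q$ of order up to $Ck^m$.
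\end{remark}

The next theorem shows that there is no set for which the exponent can be lowered.

\begin{theorem}\label{t2}
Let $Q$ be subanalytic and let $m=\dim_0Q$. Then there is $c>0$ such that $N_Q(k)\ge ck^m$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Let $X$ be the intersection of $\cl Q$ with a small closed ball about the origin. By the uniformization theorem \cite[Theorem 0.1]{BM}, $X$ is the image of a compact analytic manifold of dimension $m$ under an analytic mapping $\pi$. Since $\dim_0X=m$, the mapping $\pi$ has generic rank $m$ on some component that meets $\pi^{-1}(0)$. Taking a chart and permuting the coordinates of $\R^n$, we obtain a germ $\pi:(\R^m,0)\to(X,0)$ such that the Jacobian determinant $J$ of $\psi=(\pi_1,\ldots,\pi_m)$ is not identically zero.

Choose a line through $0$ on which $\pi_1J\not\equiv0$. After reparametrizing it and, if necessary, changing the sign of $x_1$, we get an arc $z(s)$ and integers $e\ge1$, $b\ge0$ with
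$$
\pi_1(z(s))=s^e,\qquad |J(z(s))|\asymp s^b\quad(s\to0_+).
$$
Put $L=2b+1$, and let $\phi_i(s)$ be the Taylor polynomial of $\pi_i(z(s))$ of degree $L$.

Fix an integer $\lambda\ge2$. For $1\le i\le m$, let $p_i$ be the least power of the $i$-th prime that is at least $\lambda$, and put $K=2L\max_ip_i+3$. Then $K$ is odd and $\lambda\le K\le C_3\lambda$, with $C_3$ independent of $\lambda$. For $2\le i\le m$ define $R_i$ by
$$
R_i(s^e,x_i)=\prod_{\zeta^e=1}\Bigl[\bigl(x_i-\phi_i(\zeta s)\bigr)^{p_i}-(\zeta s)^{Lp_i+1}\Bigr].
$$
The product is invariant under the substitutions $s\mapsto\zeta s$ and under conjugation of its coefficients, so $R_i$ is a real polynomial. Let
$$
f(x)=\sum_{i=2}^mR_i(x_1,x_i)^2-x_1^K .
$$
Since $R_i(0,0)=0$, we have $f(0)=0$ and $f'(0)=0$.

We first show that the origin is not $eK$-stationary. Define $y(s)\in\R^m$ by $y_1=s^e$ and $y_i=\phi_i(s)+s^{L+1/p_i}$ for $i\ge2$. Then $y(s)-\psi(z(s))=o(s^L)$. The matrix $D=\psi'(z(s))$ satisfies $\|D^{-1}\|=O(s^{-b})$. On the closed ball of radius $s^{b+1}$ about $z(s)$, the mapping
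$$
z\mapsto z-D^{-1}(\psi(z)-y(s))
$$
has Lipschitz constant $O(s)$ and moves the center by $o(s^{b+1})$. For small $s>0$ it therefore has a fixed point. The image of this point under $\pi$ is a point $x(s)\in X$ with $\|x(s)\|=O(s)$ whose first $m$ coordinates are $y(s)$. Thus $f(x(s))=-s^{eK}$, as required.

Now let $\gamma$ be a descent arc of order $j$. For small $t>0$ we have $\gamma_1>0$, $R_i(\gamma_1,\gamma_i)^2\le\gamma_1^K$ and $|f(\gamma)|\le\gamma_1^K$. In particular $j\ge K\nu$, where $\nu=\ord\gamma_1$.

The function $\sigma(\tau)=\gamma_1(\tau^e)^{1/e}$ extends analytically to $\tau=0$ and has order $\nu$. For $2\le i\le m$, the function $R_i(\sigma(\tau)^e,\gamma_i(\tau^e))$ has order at least $eK\nu/2$. One of its $e$ factors thus has order at least $K\nu/2>(Lp_i+1)\nu$. The two terms of this factor must have equal orders:
$$
p_i\ord\bigl(\gamma_i(\tau^e)-\phi_i(\zeta\sigma(\tau))\bigr)=(Lp_i+1)\nu .
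$$
Hence $p_i$ divides $\nu$. The numbers $p_i$ are pairwise coprime, so $j\ge Kp_2\cdots p_m\ge\lambda^m$.

By Remark \ref{r1}(b), $N_Q(eK)\ge\lambda^m$. For large $k$ we take $\lambda=\lfloor k/(eC_3)\rfloor$ and use the monotonicity of $N_Q$. The remaining values of $k$ are covered by decreasing $c$.
\end{proof}

\begin{corollary}\label{c1}
For every semianalytic set $Q$ with $\dim_0Q=m$ there are $c,C>0$ such that
$$
ck^m\le N_Q(k)\le Ck^m\qquad\text{for all }k\ge1.
$$
\end{corollary}

The upper bound does not survive projections.

\begin{theorem}\label{t3}
{\rm(i)} If $Q$ is subanalytic, then $N_Q(k)<\infty$ for every $k$.

{\rm(ii)} For every sequence of real numbers $(b_k)$ there are a compact two-dimensional subanalytic set $S\subset\R^3$ and a compact convex subanalytic set $\widehat S\subset\R^4$ such that $N_S(k)\ge b_k$ and $N_{\widehat S}(k)\ge b_k$ for all $k\ge9$.
\end{theorem}

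\begin{proof}
(i) Let $P_a$, $a\in\R^N$, be the polynomials of degree at most $k$, parametrized by their coefficients. For some $\delta>0$, the set $\cl Q$ meets every sphere $\|x\|=s$ with $0<s<\delta$. By definable choice \cite{DM} there is a globally subanalytic mapping $x(a,s)$ that minimizes $P_a$ on this intersection.

We use the preparation theorem \cite{LR,Par} in the following form. The domain of a globally subanalytic function $g(a,s)$ splits into finitely many globally subanalytic sets. On each of them either $s$ is a function of $a$, or
$$
g(a,s)=A(a)\rho^q\,U\bigl(B_0(a),B_1(a)\rho,B_2(a)/\rho\bigr),\qquad\rho=|s-\theta(a)|^{1/p}>0.
$$
Here $p\ge1$ and $q$ are integers, $B_0$ is vector-valued, the argument of $U$ is bounded, and $U$ is analytic near the closure of the range of its argument.

For fixed $a$, the points $(a,s)$ with small $s>0$ lie in a single set of the second kind. If $\theta(a)\ne0$, then $\rho$ is analytic and nonzero at $s=0$. If $\theta(a)=0$, boundedness forces $B_2(a)=0$. In both cases $g(a,t^p)$ is meromorphic at $t=0$.

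Apply this to the coordinates of $x(a,s)$, and let $\nu$ be a common multiple of the finitely many integers $p$. Then $\gamma_a(t)=x(a,t^\nu)$ is an arc for every $a$. Suppose that the origin is not $k$-stationary for $f$, and let $P_a$ be the Taylor polynomial of $f$. Then $f(\gamma_a(t))\le-ct^{k\nu}$, with $c>0$, along a sequence $t\to0_+$. Hence $N_Q(k)\le k\nu$.

(ii) We use surfaces of the kind appearing in Osgood's classical example (see \cite[\S2]{BM}). We may assume that $(b_k)$ is nondecreasing. Choose integers $3=d_1<d_2<\ldots$ such that $d_{i+2}\ge b_{k_{i+1}}$, where $k_i=2d_i+3$. For $\varepsilon=0,1$ put
$$
g_\varepsilon(u)=\sum_{i\equiv\varepsilon\ ({\rm mod}\ 2)}u^{d_i},\qquad
S_\varepsilon=\{(s,su,sg_\varepsilon(u))\mid s,u\in[0,1/2]\},
$$
and let
$$
S=S_0\cup(-S_1),\qquad\widehat S={\rm conv}\,\{(x,\|x\|^2)\mid x\in S\}.
$$
Both sets are compact and subanalytic, the second by Carath\'eodory's theorem. By monotonicity it suffices to show that $N_S(k_i)$ and $N_{\widehat S}(k_i)$ are at least $d_{i+2}$. We treat even $i$; for odd $i$ one replaces $x$ by $-x$ and exchanges $g_0$ and $g_1$.

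Write $d=d_i$, $D=d_{i+2}$, $k=k_i$ and $g_0=q+r$, where $q$ is a polynomial of degree $d$ and $r(u)=u^D+\ldots$ is the tail of the series. Define polynomials
$$
R(x)=x_1^{d-1}x_3-x_1^dq(x_2/x_1)-x_1^{d+1},
$$
$$
f(x)=R(x)^2-x_1^k,\qquad\widehat f(x,x_4)=f(x)+(x_4-\|x\|^2)^2 .
$$
Both $f$ and $\widehat f$ have zero derivative at the origin. On $S_0$ we have $R=s^d(r(u)-s)$. Along the curve $s=r(u)$, and along its lift to $\widehat S$, the functions equal $-s^k$ and the norm is $\asymp s$. So the origin is $k$-stationary in neither problem.

We claim that
\begin{equation}\label{e3.3}
x_2\sim x_1^{1+1/D}\quad\text{as }(x,x_4)\to0\text{ in }\widehat S\cap\{\widehat f<0\}.
\end{equation}
Taking $x_4=\|x\|^2$, the same will follow on $S\cap\{f<0\}$. At the points in \eqref{e3.3} we have $x_1>0$ and $|R(x)|\le x_1^{d+3/2}$. If $(x,x_4)$ is the convex combination of points $(x^l,\|x^l\|^2)$, $x^l\in S$, with weights $\lambda_l$, then
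$$
\dist(x,S)^2\le\sum_l\lambda_l\|x^l-x\|^2=x_4-\|x\|^2\le x_1^{k/2}.
$$
Thus $\dist(x,S)\le x_1^{9/4}$. A nearest point $x^*\in S$ has positive first coordinate, so $x^*=(s,su,sg_0(u))$ with $s\sim x_1$. Since $R$ vanishes to order $d$ at the origin,
$$
s^d(r(u)-s)=R(x^*)=R(x)+O(s^{d-1+9/4})=o(s^{d+1}).
$$
Therefore $r(u)\sim s$ and $u\sim s^{1/D}$. As $x_2=su+O(s^{9/4})$, this proves \eqref{e3.3}.

Let $\gamma$ be a descent arc of order $j$ in either problem, and let $\nu=\ord\gamma_1$. Both functions are at least $-x_1^k$, so $j\ge k\nu$. Along a sequence $t\to0_+$ there are feasible points within $o(t^j)$ of $\gamma(t)$, and the objective is negative at them. By \eqref{e3.3}, $\gamma_2(t)\asymp t^{\nu+\nu/D}$ along this sequence. Hence $D$ divides $\nu$, and $j\ge D$. It remains to apply Remark \ref{r1}(b).
\end{proof}

\section{The sufficiency order in unconstrained optimization problems}

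We write $N_n(k)$ for $N_{\R^n}(k)$. The first assertion of the next theorem is elementary and serves to locate the threshold. For $k\le3$ it is known \cite{AG}, and related fourth-derivative tests can be found in \cite{Cushing,GHT}. The lower bound adapts the chains of binomials familiar from effective {\L}ojasiewicz inequalities \cite{Kollar}.

\begin{theorem}\label{t4}
For every $n$ one has $N_n(k)=k$ if $k\le5$, and
$$
k\bigl(\lfloor k/2\rfloor-1\bigr)^{n-1}\le N_n(k)\le k(k-1)^{n-1}\qquad\text{if }k\ge6.
$$
\end{theorem}

\begin{proof}
We start with an observation. Let $g=g_{k-1}+g_k+o(\|x\|^k)$, where $g_i$ is a form of degree $i$ and $g_{k-1}\ge0$. Suppose that $g(x^i)\le-c\|x^i\|^k$ for some $c>0$ and nonzero $x^i\to0$. Then every limit point $h$ of $x^i/\|x^i\|$ satisfies
\begin{equation}\label{e4.1}
g_{k-1}(h)=0,\qquad g_k(h)<0,
\end{equation}
so $t\mapsto th$ is a descent arc of order $k$ for $g$.

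Let $k\le5$, and suppose that $f$ has no descent arc of order at most $k$. This property is preserved by smooth changes of coordinates, since a smooth curve can be replaced by its Taylor polynomial. Testing on lines gives $f'(0)=0$ and, if $k\ge2$, $f''(0)\succeq0$. This settles $k\le2$.

For $k\ge3$ the splitting lemma gives smooth coordinates in which
$$
f=\|\xi\|^2+g(\eta),\qquad g=g_3+g_4+g_5+O(\|\eta\|^6).
$$
Testing on lines in the $\eta$-space gives $g_3=0$ and, if $k\ge4$, $g_4\ge0$. This proves $k$-stationarity for $k=3,4$, and for $k=5$ it follows from \eqref{e4.1}. Together with Remark \ref{r1}(b) we get $N_n(k)=k$.

Now let $k\ge6$. For the lower bound put $p=\lfloor k/2\rfloor-1\ge2$, $u_1=x_1$, and $u_i=x_i/x_1$ for $i\ge2$. The function
\begin{equation}\label{e4.2}
f(x)=\sum_{i=2}^n\bigl(x_1^p(u_i^p-u_{i-1})\bigr)^2-\tfrac14x_1^k
\end{equation}
is a polynomial in $x$ with $f'(0)=0$. On the curve $u_i=s^{1/p^{i-1}}$, $1\le i\le n$, we have $f=-s^k/4$ and $\|x\|\sim s$. So the origin is not $k$-stationary.

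At points near the origin where $f<0$ we have $x_1\ne0$ and
$$
|u_i^p-u_{i-1}|\le\tfrac12|x_1|^{k/2-p}\le\tfrac12|x_1|,\qquad 2\le i\le n.
$$
By induction, $|u_i|\asymp|x_1|^{1/p^{i-1}}$ there. For a descent arc with $\ord\gamma_1=\nu$ it follows that $p^{n-1}$ divides $\nu$. The order of the descent arc is then at least $k\nu\ge kp^{n-1}$, and Remark \ref{r1}(b) applies.

For the upper bound, suppose that the origin is not $k$-stationary for $f$, and let $P$ be the Taylor polynomial of $f$ of degree $k$. After a signed permutation of the coordinates, $P(x)\le-cx_1^k$, with $c>0$, along a sequence of nonzero points tending to $0$ in the cone $\{\max_i|x_i|\le x_1\}$. Choose a semialgebraic minimizer $u(s)$ of
$$
\Phi(s,u)=P(s,su)+s^{k+1}\sum_iu_i^k\qquad\text{over }u\in[-1,1]^{n-1}.
$$
For small $s>0$, the set $I$ of indices with $|u_i(s)|<1$ is constant, and the other coordinates are constants $\pm1$. Substitute these constants in $\Phi$. The remaining coordinates $u_I$ satisfy $\partial\Phi/\partial u_i=0$ for $i\in I$.

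The terms of top degree $k-1$ in these equations are $s^k(A_i(u_I)+ksu_i^{k-1})$, where the forms $A_i$ do not depend on $s$. The resultant of the forms $A_i+ksu_i^{k-1}$ is a polynomial in $s$. It is nonzero for large $s$, hence also for all small $s>0$. By B\'ezout's theorem the equations then have at most $(k-1)^{n-1}$ complex solutions.

By Proposition \ref{p2}, $\gamma(t)=(t^\nu,t^\nu u(t^\nu))$ is an arc for some $\nu\le(k-1)^{n-1}$. With $s=t^\nu$ we have $f(\gamma(t))=\Phi(s,u(s))+O(s^{k+1})$, and this is at most $-cs^k/2$ along a sequence. Remark \ref{r1}(a) completes the proof.
\end{proof}

In the plane the lower bound is exact.

\begin{theorem}\label{t5}
$N_2(k)=k(\lfloor k/2\rfloor-1)$ for all $k\ge4$.
\end{theorem}

\begin{proof}
Only the upper bound needs proof. Suppose that the origin is not $k$-stationary for $f$. Let $P(x,y)$ be the Taylor polynomial of $f$ of degree $k$, and let $P_\mu$ be its lowest nonzero homogeneous part, of degree $\mu$. If $P_\mu$ takes a negative value, a line is a descent arc of order $\mu\le k$. Otherwise $\mu$ is even and $\mu<k$. If $\mu=k-1$, then \eqref{e4.1} gives a descent arc of order $k$. So we may assume $\mu\le k-2$, and it suffices to find a descent arc of order at most $k\mu/2$.

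Choose linear coordinates with $P_\mu(0,1)>0$. Then $P$ is the product of a positive analytic unit and a Weierstrass polynomial $W$ of degree $\mu$ in $y$. We regard $W$ as a polynomial over the real closed field of convergent real Puiseux series in $x>0$. Call a series $\eta$ \textit{good} if $W(\eta)<0$ and $\ord W(\eta)\le k$. After a possible change of the sign of $x$, the curve selection lemma for the set $\{x>0,\ P\le-cx^k\}$, with $c>0$ small, provides a good series $\eta$.

Every good series has positive order, since $W=y^\mu$ at $x=0$. It is even $O(x)$, because near the origin $P$ is positive in a cone about the $y$-axis. Hence a good element $\tilde\eta\in\R[x^{1/p}]$ gives a descent arc $(t^p,\tilde\eta(t^p))$ of order at most $kp$. We shall find one with $p\le\mu/2$.

Since $W$ is monic of even degree, $\eta$ lies between two consecutive real roots $\alpha<\beta$, and $W<0$ between them. Put $r=\ord(\beta-\alpha)>0$ and write
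$$
\alpha=\phi+c_1x^r+o(x^r),\qquad\beta=\phi+c_2x^r+o(x^r),\qquad c_1<c_2,
$$
where all exponents in $\phi$ are less than $r$. Let $e$ be the least positive integer with $\phi\in\R[x^{1/e}]$, and let $l$ be the denominator of $er$.

Expand $W(\phi+Y)=\sum A_iY^i$. Let $a_ix^{b_i}$ be the leading term of $A_i$, so that $eb_i\in\mathbb Z$; if $A_i=0$, put $b_i=\infty$. For rational $\rho>0$ define
$$
q_\rho=\min_i(b_i+i\rho),\qquad H_\rho(c)=\sum_{b_i+i\rho=q_\rho}a_ic^i .
$$
Then $W(\phi+cx^\rho+o(x^\rho))=x^{q_\rho}(H_\rho(c)+o(1))$. Thus $\phi+cx^\rho$ is good whenever $q_\rho\le k$ and $H_\rho(c)<0$. The same formula shows that
$$
q_r\le\ord W(\eta)\le k,\qquad H_r(c_1)=H_r(c_2)=0,\qquad H_r\le0\ \text{ on }[c_1,c_2].
$$

Factoring $W$, we see that $\deg H_r$ is the number of its complex Puiseux roots $y_i$, counted with multiplicity, for which $\ord(y_i-\phi)\ge r$. The substitutions $x^{1/N}\mapsto\zeta x^{1/N}$, where $N$ is a common denominator and $\zeta^N=1$, permute the roots. They send $\phi$ to $e$ distinct series, any two of which differ at an exponent less than $r$. Consequently
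\begin{equation}\label{e4.3}
2e\le e\deg H_r\le\mu .
\end{equation}

If $el\le\mu/2$, we take $\phi+cx^r$ with $H_r(c)<0$, and $p=el$.

Suppose that $el>\mu/2$. Then $\deg H_r<2l$ by \eqref{e4.3}. The exponents occurring in $H_r$ are congruent modulo $l$, and $H_r$ is not a monomial. Therefore
$$
H_r(c)=a_jc^j+a_{j+l}c^{j+l},\qquad j<l,\qquad ej\le\mu-el<\mu/2,
$$
with both coefficients nonzero. This binomial has at most one root of each sign, so $c_1\le0\le c_2$. It follows that $a_jc^j<0$ on at least one of the half-lines $c>0$ and $c<0$.

If $j=0$, then $\phi$ is good, and $p=e$ will do by \eqref{e4.3}. If $j\ge1$, put
$$
\rho=\min\Bigl\{\frac{k-b_j}{j},\ \min_{0\le i<j}\frac{b_i-b_j}{j-i}\Bigr\}.
$$
Since $b_j+jr=q_r\le k$, we have $\rho\ge r$. The denominator $l'$ of $e\rho$ is at most $j<l$, so $\rho>r$. Hence $b_i+i\rho\ge b_j+j\rho$ for all $i$, with strict inequality for $i>j$. This means that $q_\rho=b_j+j\rho\le k$ and that the highest term of $H_\rho$ is $a_jc^j$. For large $|c|$ and a suitable sign of $c$, the series $\phi+cx^\rho$ is good, and $p=el'\le ej<\mu/2$.
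\end{proof}

We do not know the exact value of $N_n(k)$ for $n\ge3$ and $k\ge6$.

\begin{example}
For $k=6$ and $n\ge2$ the function \eqref{e4.2} is the sextic
$$
f(x)=(x_2^2-x_1^3)^2+\sum_{i=3}^n(x_i^2-x_1x_{i-1})^2-\tfrac14x_1^6 .
$$
On the arc $x_1=t^{2^{n-1}}$, $x_i=x_1t^{2^{n-i}}$ ($2\le i\le n$) one has $f\sim-\|x\|^6/4$, so the origin is not a local minimizer. This arc is a descent arc of order $3\cdot2^n$, and by the proof of Theorem \ref{t4} there is none of smaller order. Thus the first of the conditions $\G{j}$ that rejects the origin has $j=3\cdot2^n$. For $n=10$ the origin satisfies all the necessary conditions of orders up to $3071$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AG} A. Anandkumar, R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, Proc. Mach. Learn. Res. 49 (2016), 81--102.

\bibitem{AF} J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkh\"auser, Boston, 1990.

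\bibitem{BN} A. Barone Netto, Jet-detectable extrema, Proc. Amer. Math. Soc. 92 (1984), 604--608.

\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

\bibitem{BR} S. Basu, M.-F. Roy, Quantitative curve selection lemma, arXiv:1803.00505.

\bibitem{BM} E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{CMV} A. Cambini, L. Martein, M. Vlach, Second order tangent sets and optimality conditions, Math. Japon. 49 (1999), 451--461.

\bibitem{CGT} C. Cartis, N.I.M. Gould, Ph.L. Toint, Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization, arXiv:1705.07285.

\bibitem{Chirka} E.M. Chirka, Complex Analytic Sets, Kluwer, Dordrecht, 1989.

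\bibitem{Cushing} J.M. Cushing, Extremal tests for scalar functions of several real variables at degenerate critical points, Aequationes Math. 13 (1975), 89--96.

\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.

\bibitem{FFW} M. Ferrarotti, E. Fortuna, L. Wilson, Local algebraic approximation of semianalytic sets, arXiv:1209.3123.

\bibitem{Gor} V.V. Gorokhovik, High order tangent vectors to sets with applications to constrained optimization problems, arXiv:2208.05235.

\bibitem{GHT} S.J. Gortler, M. Holmes-Cerfon, L. Theran, Higher order rigidity and energy, arXiv:2506.03108.

\bibitem{GM} V. Grandjean, M. Michalska, Multiplicity and degree relative to a set, arXiv:1910.05203.

\bibitem{HK} K.H. Hoffmann, H.J. Kornstaedt, Higher-order necessary conditions in abstract mathematical programming, J. Optim. Theory Appl. 26 (1978), 533--568.

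\bibitem{Kollar} J. Koll\'ar, An effective {\L}ojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999), 213--221.

\bibitem{Le} C.T. Le, On directional second-order tangent sets of analytic sets and applications in optimization, arXiv:2601.09991.

\bibitem{LR} J.-M. Lion, J.-P. Rolin, Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles, Ann. Inst. Fourier 47 (1997), 859--884.

\bibitem{Nar} R. Narasimhan, Introduction to the Theory of Analytic Spaces, Lecture Notes in Math. 25, Springer, Berlin, 1966.

\bibitem{Par} A. Parusi\'nski, Lipschitz stratification of subanalytic sets, Ann. Sci. \'Ecole Norm. Sup. 27 (1994), 661--696.

\bibitem{Penot98} J.-P. Penot, Second-order conditions for optimization problems with constraints, SIAM J. Control Optim. 37 (1998), 303--318.

\bibitem{Penot17} J.-P. Penot, Higher-order optimality conditions and higher-order tangent sets, SIAM J. Optim. 27 (2017), no.~4.

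\bibitem{Pham} T.-S. Pham, Local minimizers of semi-algebraic functions from the viewpoint of tangencies, arXiv:1901.01698.

\end{thebibliography}

\end{document}
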